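# Reveal-or-Obscure for Whole Users: Tight Bounds for User-Level Private Sampling of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reveal-or-obscure (ROO) sampler of Tasnim, Gilani, Sankar and Kosut turns $N$ i.i.d. records over $k$ letters into one $\epsilon$-differentially private (DP) sample, with total variation error $\alpha_0=(k-1)/(k+N(e^\epsilon-1))$. Its guarantee protects one record. We ask how much more can be protected at the same accuracy when the records belong to $n$ users, each holding $m$ of them. For bounded $\epsilon$, $\alpha_0\le 1/4$ and $k/\alpha_0\to\infty$, we find a sharp threshold. Whole users can be protected with the same $\epsilon$ and error $(1+o(1))\alpha_0$ once $n\ge(1+o(1))\log(k/\alpha_0^2)/\epsilon$. With a constant fraction fewer users, no amount of data achieves this error. A second sampler covers every $\epsilon>0$. Together with our lower bounds, it shows that error $\alpha\le1/25$ takes $\Theta\big(\frac{k}{m\alpha(e^\epsilon-1)}+\frac{\log(k/\alpha)}{\epsilon}+1\big)$ users.

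## I. Introduction

A person who contributes to a sensitive dataset usually contributes many records. User-level differential privacy extends the guarantee of DP [2] to all of them at once, and it is typically expensive. For learning a distribution on $k$ letters to error $\alpha$ under pure DP with $\epsilon\le 1$, the optimal number of users is, up to logarithmic factors,
$$\frac{k}{\alpha^2m}+\frac{k}{\alpha\sqrt m\,\epsilon}+\frac k\epsilon \tag{1}$$
when each user holds $m$ records [3], [4]. The privacy cost falls only as $1/\sqrt m$, and never below $k/\epsilon$.

Releasing one representative sample is a more modest goal [5]. For this task, Tasnim *et al.* [1] proposed ROO, which outputs either a random record or a uniformly random letter. They also proposed a data-specific variant, DS-ROO. We show that the accuracy of ROO is compatible with a far stronger privacy guarantee, and we locate the point where this stops being true. Throughout, privacy is pure, all users hold equally many records, and all records are i.i.d.

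**Main Contributions.**

- For bounded $\epsilon$, we construct a user-level private sampler that asymptotically matches the record-level error of ROO, including its constant, with about $\log(k/\alpha_0^2)/\epsilon$ users (Theorem 1).
- For $\alpha_0\le 1/4$, we prove that this number of users is necessary, including its leading constant (Theorem 2). The usual packing argument gives only $\log(k/\alpha_0)/\epsilon$.
- For every $\epsilon>0$, we construct a data-specific sampler whose reveal step is exactly unbiased. Given on the order of $1+\log(2m)/\epsilon$ users, it retains the $e^\epsilon$ gain of ROO. Its error is exponentially small in $N\min_yP(y)$ when no letter is too rare (Theorems 3 and 4).
- We determine the user complexity up to universal constants for all $k,m,\epsilon$ and all $\alpha\le1/25$ (Corollary 1). It falls as $1/m$ until it reaches a floor that is logarithmic in $k$.

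**Related Work.** Raskhodnikova *et al.* [5] introduced private sampling and proved the record-level rate $\Theta(k/(\alpha\epsilon))$ for $\epsilon\le1$. The ROO mechanism appears in [1] and in Cheu and Nayak [6]. Bi *et al.* [7] recently found the optimal record-level constant, about $0.1544$ times that of ROO, in the limit of large $k$, small $\epsilon$ and small error. We match the constant of ROO, not theirs. We also recall exponential decay of the record-level error of DS-ROO from a later version of [1], and claim only the user-level statement.

User-level distribution learning is studied in [8], [3], [4]. Ghazi *et al.* [3] give a general conversion that saves roughly a factor $\sqrt m$ under approximate DP. They also obtain a saving linear in $m$, up to logarithms, for realizable PAC learning. Private sampling from distributions given as inputs is studied for one party in [9], [10], and for an ensemble in [11]. We know of no earlier analysis of user-level sampling from $m$ records per user. The available pure-DP baselines are learning, as in (1), and running ROO on one record per user. For $\epsilon\le1$, both use $\Omega(k/\epsilon)$ users.

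Our constructions borrow three ideas: clipping at an order statistic [12], using the distance to bad datasets [13], [14], and splitting a sample to remove the bias of a ratio estimator [15].

## II. Problem Setup

A dataset is an array $x=(x_{u,j})\in[k]^{n\times m}$ with $k\ge2$. Row $u$ belongs to user $u$, and $N=nm$ is the number of records. Given $x$, a sampler outputs one letter with law $Q_x$. When the entries of $X$ are i.i.d. from $P$, the output has law $Q=\mathbb E\,Q_X$. We write $\hat P_x$ for the empirical distribution and $U$ for the uniform distribution on $[k]$. Logarithms are natural, and $(z)_+=\max\{z,0\}$.

**Definition 1 (Accuracy).** A sampler is $\alpha$-accurate if $d_{TV}(Q,P)\le\alpha$ for every distribution $P$ on $[k]$.

**Definition 2 (User-Level DP).** Datasets $x,\tilde x$ are neighbors if they differ in at most one row. A sampler is user-level $\epsilon$-DP if $Q_{\tilde x}(y)\le e^\epsilon Q_x(y)$ for all neighbors and all letters $y$.

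ROO and DS-ROO both have the form
$$Q_x=(1-q(x))\hat P_x+q(x)U. \tag{2}$$
By Theorem 1 of [1], a constant $q$ gives record-level $\epsilon$-DP with accuracy
$$\alpha_0=\frac{k-1}{k+N(e^\epsilon-1)}. \tag{3}$$
At the user level, every sampler of this form has an error floor that does not depend on $m$.

**Lemma 1.** Let $k\ge3$ and $n\ge2$. If a sampler of the form (2), with any function $q(x)$, is user-level $\epsilon$-DP and $\alpha$-accurate, then
$$\alpha\ge\frac{k-1}{k+(n-1)(e^{2\epsilon}-1)}.$$

The proof is in Appendix B. To benefit from large $m$, we must therefore change what is revealed.

## III. Clipped Reveal-or-Obscure

Algorithm 1 caps each user's count of each letter, and the cap grows with the support that the letter has among the users. The algorithm averages over a range of caps. It also obscures more when the dataset is close to one on which clipping removes most of the mass.

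**Algorithm 1: Clipped ROO**

**Input:** Dataset $x$, alphabet size $k$, privacy budget $\epsilon$, parameter $\gamma$. **Output:** Sample $y$.

1. Set $\sigma=\gamma\epsilon$, $\epsilon_0=\epsilon-5\sigma$, $K=\sqrt{n\epsilon}$, $a=\lceil\gamma n\rceil$, and
$$s_1=\Big\lceil\frac1{\epsilon_0}\log\frac{k}{\gamma\alpha_0}\Big\rceil,\qquad \ell_*=2a+s_1,\qquad\theta=\frac{1+\gamma}{e^{\epsilon_0}-1}.$$
Let $\pi$ be the distribution on $\{a+1,\dots,\ell_*\}$ with $\pi_\ell\propto\min\{1,e^{\epsilon_0(\ell-a-1-s_1)}\}$.
2. Let $c_u(y)$ be the count of letter $y$ in row $u$. Let $c_{(\ell)}(y)$ be the $\ell$-th largest of these counts (zero for $\ell>n$), and let $J(y)$ be the number that are nonzero. Compute
$$\tau_\ell(y)=\min\{1+\sigma J(y),K\}+Kc_{(\ell)}(y),$$
$$T_\ell(y)=\sum_u\min\{c_u(y),\tau_\ell(y)\},\qquad w(y)=\sum_\ell\pi_\ell T_\ell(y).$$
3. With $G_\ell=\frac1N\sum_{y,u}\min\{c_u(y),K+Kc_{(\ell)}(y)\}$, compute
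$$d=\min\Big\{s\in\mathbb Z_{\ge0}:G_{\ell_*+s}<\frac14+\frac sn\Big\},\qquad b=\frac1a\sum_{s=0}^{a-1}\min\{1,e^{-\epsilon_0(d-s)}\}.$$
4. **Return** $y$ with probability proportional to $w(y)+\theta+Nb/k$.

**Theorem 1.** For every $\eta>0$ and $\bar\epsilon>0$ there are constants $\gamma,C>0$ with the following property. For all $k\ge2$, $m\ge1$ and $0<\epsilon\le\bar\epsilon$, if
$$n\epsilon\ge(1+\eta)\log\frac{k}{\alpha_0^2}+C, \tag{4}$$
then Algorithm 1 is user-level $\epsilon$-DP and $(1+\eta)\alpha_0$-accurate.

**Theorem 2.** For all $k\ge2$, $n,m\ge1$ and $\epsilon>0$, every user-level $\epsilon$-DP, $\alpha$-accurate sampler satisfies
$$\alpha\ge\frac1{22}\min\Big\{1,\frac{k-1}{N(e^\epsilon-1)}\Big\}. \tag{5}$$
If $\alpha<1/2$, it also satisfies
$$n\epsilon\ge\log\frac{k-1}{4\alpha^2}-\epsilon. \tag{6}$$

The proofs are in Appendices A and B. Inequality (5) is a record-level bound of the kind proved in [5], [7], and we include it for completeness.

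Inequality (6) shows that (4) is sharp. Accuracy $(1+\eta)\alpha_0<1/2$ forces
$$n\epsilon\ge\log(k/\alpha_0^2)-\log\big(8(1+\eta)^2\big)-\epsilon,$$
even if the users are given arbitrarily many more records. For example, fix $k$ and $\epsilon$ and let $N\to\infty$. The records can be divided among $(2+o(1))\log N/\epsilon$ users at no first-order loss of accuracy, and the constant $2$ cannot be lowered.

## IV. Balanced Data-Specific Reveal-or-Obscure

Clipping introduces bias. When $\epsilon$ is large, our bound on this bias can exceed the target error, which is about $ke^{-\epsilon}/N$. Algorithm 2 removes the bias altogether.

It reads the array one column at a time. A user who has already produced a letter more often than almost everyone else is given a small weight for that letter, and the other users' weights are raised to compensate. The weights for a column are fixed before that column is read, so they introduce no bias. Two independent groups of users then normalize each other.

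**Algorithm 2: Balanced DS-ROO**

**Input:** Dataset $x$, alphabet size $k$, privacy budget $\epsilon$, parameter $\gamma$. **Output:** Sample $y$.

1. Fix disjoint groups $A,B$ of $g=\lfloor n/2\rfloor$ users each. Set
$$N'=2gm,\qquad L=\lfloor\gamma g\rfloor,\qquad\rho=(m/\gamma)^{2/L},\qquad h(s)=\min\{1,\rho^{s-L}\}.$$
2. Let the *rank* $r_{u,j}(y)$ be the number of users in $u$'s group, including $u$, who have at least as many copies of $y$ in columns $1,\dots,j-1$ as $u$ does. Set
$$\omega_{u,j}(y)=\frac{g\,h(r_{u,j}(y))}{\sum_vh(r_{v,j}(y))},$$
where the sum is over that group. Write $r_{u,j}$ and $\omega_{u,j}$ for the values at $y=x_{u,j}$.
3. For each group, let $Z$ be the average of $\omega_{u,j}$ over its $gm$ records, and let $M_s$ be the number of its records with $r_{u,j}\le s$. Compute
$$d=\min\{s\in\mathbb Z_{\ge0}:M_{L+s}+sm\ge6Lm\},\qquad D=\rho^{-d},\qquad F=\frac{1-D}{Z}.$$
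4. For $u\in A$, set
$$\psi_{u,j}=\Gamma_A\,\omega_{u,j}+D_B,\qquad\Gamma_A=1-D_B+F_A(1-Z_B),$$
and symmetrically for $u\in B$. Let $R(y)=\frac1{N'}\sum_{u\in A\cup B}\sum_j\psi_{u,j}\mathbf 1\{x_{u,j}=y\}$.
5. With $\mu=\min_yR(y)$, compute
$$\xi=\frac{1+10\gamma+2m(D_A+D_B)}{N'},\qquad\theta=\frac1{(1-7\gamma)(e^\epsilon-1)},\qquad\phi=\theta(\xi-\gamma\epsilon\mu)_+.$$
6. With probability $q=k\phi/(1+k\phi)$, **return** $y\sim U$. Otherwise **return** $y\sim R$.

**Theorem 3.** Let $k\ge2$, $m\ge1$, $\epsilon>0$ and $0<\gamma\le1/100$. If
$$n\ge\frac3{\gamma^2}\max\Big\{1,\frac{100\log(m/\gamma)}\epsilon\Big\}, \tag{7}$$
then $R$ is a probability distribution on every dataset, $\mathbb ER=P$ for every $P$, and Algorithm 2 is user-level $\epsilon$-DP.

*Proof Sketch.* Replacing one user moves every other user's rank by at most one, so their weights change by a small factor. The new user can add about $1/N'$ to $R(y)$ with a first copy of $y$. Further copies count for much only if many other users also hold $y$, and then $R(y)$ is already large. Thus $R(y)$ changes by a small factor plus at most $\xi$. Obscuring hides the additive term. Appendix C gives the details. ∎

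### A. Utility of Balanced DS-ROO

**Theorem 4.** Under the assumptions of Theorem 3, Algorithm 2 satisfies, for every $P$,
$$d_{TV}(Q,P)\le\frac{k-1}{k+(1-20\gamma)N(e^\epsilon-1)}. \tag{8}$$
If $p=\min_yP(y)\ge7/(\gamma\epsilon N)$, then also
$$d_{TV}(Q,P)\le ke^{-Np/8}+2e^{-\gamma N/3}. \tag{9}$$

Condition (7) does not involve $k$. The exponents in (9) count records, although the privacy guarantee covers users.

**Corollary 1.** For all $k\ge2$, $m\ge1$, $\epsilon>0$ and $0<\alpha\le1/25$, the least number of users for which a user-level $\epsilon$-DP, $\alpha$-accurate sampler exists is, up to universal constant factors,
$$\frac{k}{m\alpha(e^\epsilon-1)}+\frac{\log(k/\alpha)}\epsilon+1.$$

*Proof.* For the lower bound, (5) gives the first term. Since $(k-1)/(4\alpha)\ge k$, (6) gives $2n\ge n+1\ge\log(k/\alpha)/\epsilon$.

For the upper bound, keep $m'=\min\{m,\lceil k/\alpha\rceil\}$ records per user and run Algorithm 2 with $\gamma=1/100$. Condition (7) asks for $O(1+\log(k/\alpha)/\epsilon)$ users. By (8), the error is at most $\alpha$ once $n\ge1.25k/(m'\alpha(e^\epsilon-1))$. If $m'<m$, this last quantity is at most $1.25/\epsilon$. ∎

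## V. Conclusion

For i.i.d. records, the accuracy of ROO survives when the unit of privacy grows from one record to one of logarithmically many users. For bounded $\epsilon$ we identified the required number of users to first order, and for all $\epsilon$ up to constants. The constants $C$ in (4) and $300/\gamma^2$ in (7) are large, and we have not tried to make them practical. It remains open whether the optimal record-level constant of [7] is also attainable at the user level, and what happens when users draw from different distributions.

## Appendix

A tilde marks a quantity computed on a neighbor $\tilde x$ of $x$. Every inequality proved for neighbors also holds with the two datasets exchanged. Symbols defined inside an algorithm are local to its analysis.

### A. Proof of Theorem 1

Choose $\gamma\le1/20$ so that
$$(1-9\gamma)(1+\eta)\ge1,\qquad\frac{(1+\gamma)^2e^{5\gamma\bar\epsilon}}{1-5\gamma}+\gamma\le1+\eta. \tag{10}$$
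Put $t=n\epsilon\ge C$. For large $C$ we have $K\ge6$ and $12K\le\gamma^2t\le\sigma a$. In particular $a\epsilon\ge1$.

Let $s_2=\lceil\epsilon_0^{-1}\log\frac1{\gamma\alpha_0}\rceil\le s_1$. For large $C$,
$$4a+s_1+s_2\le4\gamma n+6+\frac{\log(k/\alpha_0^2)+2\log(1/\gamma)}{\epsilon_0}\le n, \tag{11}$$
because $(1-4\gamma)n\epsilon_0\ge(1-9\gamma)t\ge\log(k/\alpha_0^2)+(1-9\gamma)C$.

Define $V_\ell=\frac1N\sum_yT_\ell(y)$ and $Z=\sum_\ell\pi_\ell V_\ell$. Both $V_\ell$ and $G_\ell$ lie in $[0,1]$ and are non-increasing in $\ell$. Since $\tau_\ell\le K+Kc_{(\ell)}\le K\tau_\ell$,
$$V_\ell\le G_\ell\le KV_\ell. \tag{12}$$
Exactly $a$ of the unnormalized weights of $\pi$ equal one, and $\alpha_0\le k/(N\epsilon)$. Therefore
$$\pi_\ell\le\frac1a,\qquad\pi_{a+1}\le\frac{\gamma\alpha_0}{ka}\le\frac\gamma N,\qquad\pi_\ell\le e^{\epsilon_0}\pi_{\ell-1}\ \text{ for }\ell>a+1. \tag{13}$$

**Privacy Analysis.** We first bound the change in the weight of a fixed letter, which we omit from the notation. For $\ell\ge2$ we have $\tilde c_{(\ell)}\le c_{(\ell-1)}$, and also $\tilde J\le J+1$. Hence
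$$\tilde\tau_\ell\le\tau_{\ell-1}+\sigma\le e^\sigma\tau_{\ell-1}.$$
For $\ell\ge a$ we have $T_\ell\ge J$ and $T_\ell\ge ac_{(\ell)}$. As $K\le\sigma a$, this gives $\tau_\ell\le1+2\sigma T_\ell$. The changed user contributes at most $\tilde\tau_\ell$, so for $\ell>a$,
$$\tilde T_\ell\le e^\sigma(T_{\ell-1}+\tau_{\ell-1})\le e^{3\sigma}(T_{\ell-1}+1).$$
Averaging over $\pi$, and using (13) and $T_a\le N$, we get $\tilde w\le e^{3\sigma}(e^{\epsilon_0}w+1+\gamma)$.

Next, $\tilde G_\ell\le G_{\ell-1}+1/n$, which implies $|\tilde d-d|\le1$. Thus $\tilde b\le e^{\epsilon_0}b$, and by telescoping $\tilde b\le b+1/a$. Since $\theta+1+\gamma=e^{\epsilon_0}\theta$,
$$\tilde w+\theta+N\tilde b/k\le e^{\epsilon_0+3\sigma}(w+\theta+Nb/k). \tag{14}$$

It remains to control the total weight $N(Z+b)+k\theta$. If $d=0$, then $b=1$. Otherwise $G_{\ell_*}\ge1/4$, and (12) gives $Z\ge V_{\ell_*}\ge1/(4K)$. In both cases $Z+b\ge1/(4K)$.

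We also have $\tilde V_\ell\le e^\sigma V_{\ell-1}+1/n$ and $\sum_\ell\pi_\ell(V_{\ell-1}-V_\ell)\le1/a$. Hence
$$\tilde Z+\tilde b\le e^\sigma\Big(Z+b+\frac3a\Big)\le e^\sigma\Big(1+\frac{12K}a\Big)(Z+b)\le e^{2\sigma}(Z+b).$$
So the total weight changes by a factor of at most $e^{2\sigma}$ in either direction. With (14), the privacy loss is at most $\epsilon_0+5\sigma=\epsilon$.

**Utility Analysis.** Let $\Delta=1-V_{n-a}$. By (11), $\ell_*\le n-a$, so $1-Z\le\Delta$.

Suppose $\Delta\le1/4$. For $0\le s\le a+s_2$, (11) gives $\ell_*+s\le n-a$ and $s\le n/2$. Thus $G_{\ell_*+s}\ge V_{n-a}\ge3/4\ge1/4+s/n$. It follows that $d>a+s_2$ and $b\le e^{-\epsilon_0s_2}\le\gamma\alpha_0$. Since $b\le1$ always, every dataset satisfies $b\le\gamma\alpha_0+4\Delta$.

We compare $Q_x$ with the ROO distribution $Q^0_x(y)=(N\hat P_x(y)+\theta)/(N+k\theta)$. Both are at least $(w(y)+\theta)/(N+Nb+k\theta)$ at every letter. Hence
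$$d_{TV}(Q_x,Q_x^0)\le\frac{N(1-Z+b)}{N+k\theta}\le\frac{5N\Delta}{N+k\theta}+\gamma\alpha_0.$$
As in [1], $d_{TV}(\mathbb EQ^0_X,P)\le(k-1)\theta/(N+k\theta)$.

Lemma 2 in Appendix D gives $N\,\mathbb E\Delta\le knt^{-4/3}=kt^{-1/3}/\epsilon$. Since $\theta\ge e^{-\bar\epsilon}/\epsilon$, we have $5N\,\mathbb E\Delta\le\gamma(k-1)\theta$ for large $C$. Therefore
$$d_{TV}(Q,P)\le(1+\gamma)\frac{k-1}{k+N/\theta}+\gamma\alpha_0\le\big[(1+\gamma)\theta(e^\epsilon-1)+\gamma\big]\alpha_0,$$
where the last step uses $\theta(e^\epsilon-1)\ge1$. Concavity of $1-e^{-z}$ gives $\frac{e^\epsilon-1}{e^{\epsilon_0}-1}\le e^{\epsilon-\epsilon_0}\frac{\epsilon}{\epsilon_0}$. By (10), the bracket is at most $1+\eta$. ∎

### B. Proofs of Theorem 2 and Lemma 1

*Proof of (5).* Let $\beta=\frac12\min\{\frac1{k-1},\frac1{N(e^\epsilon-1)}\}$. For $v\in\{0,1\}^{k-1}$, let $P_v(y)=\beta v_y$ for $y<k$, so that $P_v(k)\ge1/2$. Let $Q_v$ be the output law under $P_v$.

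Suppose $v_y=0$, and let $v'$ be $v$ with this bit flipped. A dataset $X$ from $P_v$ becomes one from $P_{v'}$ if each record equal to $k$ is independently changed to $y$ with probability $\beta/P_v(k)\le2\beta$. If $H$ records change, then at most $H$ users change, and
$$\mathbb E[e^{\epsilon H}\mid X]\le(1+2\beta(e^\epsilon-1))^N\le e.$$
So $Q_{v'}(y)\le eQ_v(y)$, which implies $Q_v(y)+|Q_{v'}(y)-\beta|\ge\beta/e$. Averaging over $v$ and summing over $y<k$ gives $2\alpha\ge(k-1)\beta/(2e)$. Since $8e<22$, (5) follows.

*Proof of (6).* Let $x^y$ be the dataset whose records all equal $y$. Accuracy on point masses gives $Q_{x^y}(y)\ge1-\alpha$ for every $y$. In particular, some $y\ne1$ has $Q_{x^1}(y)\le\alpha/(k-1)$.

Let $s=\lfloor\epsilon^{-1}\log\frac{k-1}{2\alpha}\rfloor\ge 0$. Form $x$ from $x^1$ by overwriting $\min\{s,n\}$ rows with $y$. Group privacy gives $Q_x(y)\le1/2$. As $\alpha<1/2$, we have $x\ne x^y$, so $s<n$. Now apply group privacy between $x$ and $x^y$ to the event that the output is not $y$:
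$$\tfrac12\le1-Q_x(y)\le e^{(n-s)\epsilon}\alpha.$$
Thus $n\epsilon\ge s\epsilon+\log\frac1{2\alpha}$, which implies (6). ∎

*Proof of Lemma 1.* Let $x=x^1$, and let $\tilde x$ have its first row overwritten with the letter $2$. Put $z=Q_x(2)=\dots=Q_x(k)$. From (2),
$$Q_{\tilde x}(1)=(n-1)Q_{\tilde x}(2)-(n-2)Q_{\tilde x}(3).$$
Privacy then gives
$$Q_x(1)\le e^\epsilon\big[(n-1)e^\epsilon-(n-2)e^{-\epsilon}\big]z=\big[1+(n-1)(e^{2\epsilon}-1)\big]z.$$
The claim follows from $Q_x(1)+(k-1)z=1$ and $\alpha\ge(k-1)z$. ∎

### C. Proofs of Theorems 3 and 4

Put $\lambda=e^{\gamma\epsilon}$ and $\kappa=1/(1-\gamma)$. Condition (7) implies $L\ge\gamma n/3\ge1/\gamma$ and $N'\ge(1-\gamma)N$. Together with the definition of $\rho$, it also implies
$$\rho^{50}\le\lambda,\qquad\rho-1\ge\frac1L,\qquad mh(1)\le\gamma,\qquad e^{-Lm}\le\Big(\frac\gamma m\Big)^2=\rho^{-L}. \tag{15}$$
Lemma 3 in Appendix D shows that $R$ is a distribution with $\mathbb ER=P$. Lemma 4 shows that all neighbors satisfy
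$$\tilde R(y)\le\lambda R(y)+\xi_*,\qquad\tilde\xi\le\lambda\xi,\qquad\text{where }\xi_*=\min\{\xi,\tilde\xi\}. \tag{16}$$

**Privacy Analysis.** The output law is $Q_x(y)=(R(y)+\phi)/(1+k\phi)$. Since $\theta\gamma\epsilon\le2\gamma$,
$$\theta\xi-2\gamma\mu\le\phi\le\theta\xi. \tag{17}$$
By (16), $\mu\le\lambda\tilde\mu+\xi$, so $\mu-\tilde\mu\le(\lambda-1)\mu+\xi$. Using $\gamma\epsilon\le\lambda-1$ and then (17),
$$\tilde\phi-\phi\le\theta\big[(\lambda-1)\xi+\gamma\epsilon(\lambda-1)\mu+\gamma\epsilon\xi\big]\le(\lambda-1)(2\theta\xi+2\gamma\mu)\le2(\lambda-1)(\phi+\mu).$$
Because $k\mu\le1$, the denominators $1+k\phi$ and $1+k\tilde\phi$ are within a factor $\lambda^2$ of each other. Because $\mu\le R(y)$, the numerators satisfy $\tilde R(y)+\tilde\phi\le\lambda^3(R(y)+\phi)+\xi_*$. Therefore
$$Q_{\tilde x}(y)\le\lambda^5Q_x(y)+\frac{\xi_*}{1+k\tilde\phi}.$$
Applying (17) to each dataset gives
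$$1+k\tilde\phi\ge(1-2\gamma)(1+k\theta\xi_*),\qquad Q_x(y)\ge\frac{\theta\xi}{1+k\theta\xi}\ge\frac{\theta\xi_*}{1+k\theta\xi_*}.$$
By convexity, $\lambda^5\le1+5\gamma(e^\epsilon-1)$. We conclude that
$$\frac{Q_{\tilde x}(y)}{Q_x(y)}\le\lambda^5+\frac1{(1-2\gamma)\theta}\le1+5\gamma(e^\epsilon-1)+(1-5\gamma)(e^\epsilon-1)=e^\epsilon.$$
This proves Theorem 3. ∎

**Utility Analysis.** Since $\mathbb ER=P$, we have $Q-P=\mathbb E[q(U-R)]$. Hence
$$d_{TV}(Q,P)\le(1-1/k)\,\mathbb Eq. \tag{18}$$
By Lemma 5 in Appendix D and (15), each group has $\mathbb ED\le\rho^{-L}+e^{-Lm}\le2(\gamma/m)^2$. So $\mathbb E\xi\le(1+11\gamma)/N'$. By (17) and Jensen's inequality, the right side of (18) is at most $(k-1)/(k+1/(\theta\,\mathbb E\xi))$. This gives (8), because $(1-7\gamma)(1-\gamma)/(1+11\gamma)\ge1-20\gamma$.

For (9), Lemma 5 shows that $d_A,d_B\ge L$ and $\mu\ge p/6$ outside an event of probability at most $2e^{-\gamma N/3}+ke^{-Np/8}$. When these inequalities hold,
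$$\xi\le\frac{1+11\gamma}{(1-\gamma)N}\le\frac7{6N}\le\gamma\epsilon\mu,$$
so $q=0$. Now (18) gives (9). ∎

### D. Additional Proofs

**Lemma 2.** In Algorithm 1, let $\epsilon\le\bar\epsilon$, and let $t=n\epsilon$ be sufficiently large in terms of $\gamma$ and $\bar\epsilon$. Then $\mathbb E(c_u(y)-\tau_{n-a}(y))_+\le t^{-4/3}$ for all $P,m,u,y$.

*Proof.* Write $c=c_u(y)$, $\tau=\tau_{n-a}(y)$ and $\nu=mP(y)$. The binomial variable $c$ has $\mathbb Ee^c\le e^{2\nu}$ and $\mathbb Ec^2\le(\nu+1)^2$. For any $z$, splitting on the event $\tau<z$ and applying Cauchy–Schwarz gives
$$\mathbb E(c-\tau)_+\le e^{2\nu-z}+(\nu+1)\Pr\{\tau<z\}^{1/2}. \tag{19}$$

*Case 1: $\nu\le t^{-2/3}$.* Since $\tau\ge1$, the expectation is at most $\mathbb E\binom c2\le\nu^2\le t^{-4/3}$.

*Case 2: $t^{-2/3}<\nu\le t^{1/4}$.* Here $\mathbb EJ\ge n(1-e^{-\nu})\ge t^{1/3}/(2\epsilon)$. Take $z=\gamma t^{1/3}/4\le K$. Then $\tau<z$ implies $J<\mathbb EJ/2$. By Chernoff's bound, this has probability at most $\exp(-t^{1/3}/(16\bar\epsilon))$.

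*Case 3: $\nu>t^{1/4}$.* Take $z=3\nu$. Since $K\ge6$, the event $\tau<z$ implies that more than $a$ users have a count below $\nu/2$. Each user does so with probability at most $e^{-\nu/8}$. By Markov's inequality, $\Pr\{\tau<z\}\le e^{-\nu/8}/\gamma$.

In Cases 2 and 3, the right side of (19) decays faster than any power of $t$, uniformly in $\nu$. ∎

The remaining lemmas concern Algorithm 2 under the assumptions of Theorem 3. They use two facts about a fixed group, column $j$ and letter $y$.

**(F1)** At most $s$ users have $r_{u,j}(y)\le s$. Indeed, among these users, the rank of one with the fewest earlier copies of $y$ counts all of them. So the denominator in step 2 lies in $[g-L,g]$, and $h(r_{u,j})\le\omega_{u,j}\le\kappa h(r_{u,j})$.

**(F2)** The weights $\omega_{u,j}(y)$ depend only on earlier columns and sum to $g$. Given the earlier columns, $\sum_u\omega_{u,j}\mathbf 1\{X_{u,j}=y\}$ therefore has mean $gP(y)$.

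**Lemma 3.** $R$ is a distribution and $\mathbb ER=P$. For $u\in A$, and symmetrically for $u\in B$,
$$\tfrac13(\omega_{u,j}+D_B)\le\psi_{u,j}\le(1+7\gamma)\omega_{u,j}+2D_B. \tag{20}$$

*Proof.* In each group, $0<Z\le\kappa$. If $D<1$, then $M_L<6Lm$. Records of rank above $L$ have weight at least one, so in this case $Z\ge1-6\gamma\ge0.94$. Hence, on every dataset,
$$F=\frac{1-D}{\max\{Z,0.94\}}\in[0,1.07],\qquad-\gamma\kappa\le1-Z\le6\gamma+D. \tag{21}$$
It follows that $1-D_B-2\gamma\le\Gamma_A\le1+7\gamma+0.07D_B$. This gives the upper bound in (20). For the lower bound, $\omega D_B\le\frac\kappa2(\omega+D_B)$ gives
$$\psi\ge(1-\kappa/2-2\gamma)(\omega+D_B)\ge\tfrac13(\omega+D_B).$$
In particular $R\ge0$.

Let $W_A(y)=\frac1{gm}\sum_{u\in A,\,j}\omega_{u,j}\mathbf 1\{x_{u,j}=y\}$, and let $\hat P_A$ be the empirical distribution of group $A$. Then $2R$ is the sum of
$$(1-D_B)W_A+D_B\hat P_A+(1-Z_B)F_AW_A \tag{22}$$
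and the same expression with the groups exchanged. The total mass of (22) is $(1-D_B)Z_A+D_B+(1-Z_B)(1-D_A)$. Adding the exchanged mass gives exactly $2$.

By (F2), $\mathbb EW_A=P$ and $\mathbb EZ_B=1$. The groups are independent. So the first two terms of (22) together have mean $P$, and the third has mean zero. ∎

**Lemma 4.** All neighboring datasets satisfy (16).

*Proof.* If the changed user $u_0$ is in neither group, nothing changes. So assume $u_0\in A$, and put $\zeta=\rho^3-1$.

*Records of the other users.* Their ranks move by at most one, so their values of $h$ move by a factor of at most $\rho$. A denominator $H\ge g-L\ge L$ in step 2 satisfies $\tilde H\le\rho H+1\le\rho^2H$, by (15). Thus $|\tilde\omega-\omega|\le\zeta\omega$ for these records. Since $1/g\le\gamma/L\le\gamma\zeta$,
$$|\tilde Z_A-Z_A|\le\kappa\zeta+\kappa/g\le1.1\zeta.$$
Also $\tilde M_{s+1}\ge M_s-m$, which gives $|\tilde d_A-d_A|\le1$. Hence $|\tilde D_A-D_A|\le\zeta D_A$ and $\tilde\xi\le\rho\xi\le\lambda\xi$.

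By (21), $|\tilde F_A-F_A|\le\zeta/0.94+1.1\zeta/0.94^2\le3\zeta$. The quantities $D_B,Z_B,F_B$ are unchanged. So each of $\Gamma_A,\Gamma_B$ moves by at most $3\zeta$, and both are at most $2$ in absolute value. Writing $D$ for the value in the group opposite to the record, (20) gives
$$\tilde\psi-\psi\le2\zeta\omega+3\zeta\omega+\zeta D\le15\zeta\psi.$$
Therefore $\tilde\psi\le\rho^{45}\psi$ for every record not held by $u_0$.

*Records of the changed user.* Work in $\tilde x$ and fix a letter $y$. Let $S_0$ be the sum of $h(r_{u,j})$ over the copies of $y$ held by $u_0$. Let $S_1$ be the same sum over the other users in $A$, and let $n_i$ be the number of those users who hold at least $i$ copies.

Order these $n_i$ users by the column of their $i$-th copy, breaking ties arbitrarily. At the column of the $s$-th user's $i$-th copy, that user has exactly $i-1$ earlier copies, and each preceding user has at least $i-1$. So this record has rank at least $s$. Thus
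$$S_1\ge\sum_{i=1}^m\sum_{s=1}^{n_i}h(s).$$
The first copy held by $u_0$ contributes at most one to $S_0$. For $i\ge1$, the $(i+1)$-th copy has rank at most $n_i+1$. Telescoping $h(s+1)\le\rho h(s)$ gives $h(n_i+1)\le h(1)+(\rho-1)\sum_{s=1}^{n_i}h(s)$. Summing over $i$ and using (15),
$$S_0\le1+\gamma+(\rho-1)S_1.$$

*Combining the two.* Let $\Psi$ be the total of $\tilde\psi$ over all copies of $y$ in $A\cup B$ that are not held by $u_0$. Then $S_1\le3\Psi$ by (F1) and (20), and $\Psi\le\rho^{45}N'R(y)$. Using (20) again,
$$N'\tilde R(y)\le\Psi+(1+7\gamma)\kappa S_0+2mD_B\le\big(1+4(\rho-1)\big)\Psi+(1+10\gamma+2mD_B).$$
The first term is at most $\rho^{49}N'R(y)\le\lambda N'R(y)$. The second is at most $N'\xi_*$, because $D_B$ is the same on both datasets. ∎

**Lemma 5.** Each group has $\Pr\{d<L\}\le e^{-Lm}$. Each letter has $\Pr\{R(y)<P(y)/6\}\le e^{-NP(y)/8}$.

*Proof.* If $d<L$, then $M_{2L}\ge5Lm$. Given the earlier columns, the indicators $\mathbf 1\{r_{u,j}\le2L\}$ in column $j$ are independent. By (F1), their means sum to at most $2L$. Conditioning column by column gives $\mathbb Ee^{M_{2L}}\le e^{2(e-1)Lm}\le e^{4Lm}$. Markov's inequality proves the first claim.

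For the second, let $S=\sum\omega_{u,j}\mathbf 1\{X_{u,j}=y\}$, summed over both groups. By (20), $R(y)\ge S/(3N')$. Given the earlier columns, the terms in a column are independent and lie in $[0,\kappa]$. Using (F2) and the inequality $e^{-z}\le1-(1-1/e)z$ on $[0,1]$, we get
$$\mathbb Ee^{-S/\kappa}\le\exp\big(-(1-1/e)N'P(y)/\kappa\big).$$
Hence
$$\Pr\{S<N'P(y)/2\}\le\exp\Big(-\Big(\frac12-\frac1e\Big)\frac{N'P(y)}\kappa\Big)\le e^{-NP(y)/8},$$
since $(1/2-1/e)(0.99)^2>1/8$. ∎

## References

[1] N. Tasnim, A. Gilani, L. Sankar, and O. Kosut, "Reveal-or-obscure: A differentially private sampling algorithm for discrete distributions," arXiv:2504.14696, 2025.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[3] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang, "User-level differential privacy with few examples per user," in *NeurIPS*, 2023.

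[4] G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman, "Efficient and optimal learning of discrete distributions with person-level privacy," arXiv:2610.31612, 2026.

[5] S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg, "Differentially private sampling from distributions," in *NeurIPS*, 2021.

[6] A. Cheu and D. Nayak, "Differentially private multi-sampling from distributions," arXiv:2412.10512, 2024.

[7] Y. Bi, H. Yang, J. Cai, Z. Li, Y. Fang, and V. D. Calhoun, "Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling," arXiv:2612.11857, 2026.

[8] Y. Liu, A. T. Suresh, F. Yu, S. Kumar, and M. Riley, "Learning discrete distributions: User vs item-level privacy," in *NeurIPS*, 2020.

[9] H. Husain, B. Balle, Z. Cranko, and R. Nock, "Local differential privacy for sampling," in *AISTATS*, 2020.

[10] H.-Y. Park, S. Asoodeh, and S.-H. Lee, "Exactly minimax-optimal locally differentially private sampling," in *NeurIPS*, 2024.

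[11] E. Cohen, B. Cohen-Wang, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Hot PATE: Private aggregation of distributions for diverse tasks," arXiv:2312.02132, 2023.

[12] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," in *ICML*, 2019.

[13] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *STOC*, 2007.

[14] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *STOC*, 2009.

[15] M. R. Mickey, "Some finite population unbiased ratio and regression estimators," *J. Amer. Statist. Assoc.*, vol. 54, pp. 594–612, 1959.
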